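# A Short Proof of Monotonic Convergence for ICA With Symmetric Orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The symmetric fixed point algorithm of independent component analysis (ICA) replaces the separator matrix by the orthogonalized gradient of an objective function. Erdogan's main theorem states that it is monotonically convergent when the objective is smooth and convex. This article gives a two-paragraph proof that uses only the unitary constraint, the tangent inequality for convex functions, and compactness. The proof yields strict ascent, convergence to a stationary value, and convergence of the iterates to the stationary set. A counterexample shows that the same hypotheses do not force convergence to a single matrix. We also shorten the proofs of the accompanying results on nonconvex objectives and on kurtosis.

**Index Terms**—Fixed point algorithms, independent component analysis (ICA), monotonic convergence, symmetric orthogonalization.

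## I. INTRODUCTION

Once the mixtures have been whitened, many ICA methods search for orthonormal separators that maximize a contrast function. They come in two forms.

- *Deflationary algorithms* find one separator at a time and normalize a vector after each update.
- *Parallel algorithms* update all separators together and then restore unitarity, often by symmetric orthogonalization.

For the first form, Hyvärinen and Oja [1] obtained cubic convergence for kurtosis, and Regalia and Kofidis [2] derived monotonic convergence from convexity. For the second, Oja and Yuan [3] analyzed kurtosis, and Erdogan [4, Th. 4] treated all smooth convex objectives. His proof solves an auxiliary linear problem over the unitary matrices. It invokes a first-order optimality condition, lists the critical points through a singular value decomposition (SVD), and compares their values. It ends with the convergence of the objective values and does not examine the limit points.

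The same iteration has been studied outside ICA.

- Journée *et al.* [5, Th. 1, Prop. 7] solve the linear problem by an SVD and show by summation that an optimality gap tends to zero. For this constraint set, their estimate of the step lengths requires a strongly convex objective.
- Hu and Ye [6, App. A] prove an error bound for the polar decomposition. Li and Zhang [7, Sec. 4] and Shams Solari [8, Sec. 6.1] obtain convergence from quantitative ascent estimates, assuming that the gradients stay away from rank deficiency.
- R.-C. Li [9, Sec. 3] covers convex objectives within a framework built on trace-norm lemmas.

In this article we record an iteration only through the positive semidefiniteness of one matrix. This property implies ascent, survives passage to a limit, and *is* the stationarity condition when the two iterates agree. The proof therefore has no auxiliary problem to solve and no gap or step length to estimate. It needs no SVD, trace norm, singular value bound or summation, and it does not use the continuity of the orthogonalization map.

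The simplification lies in removing those steps, and the remaining ingredients are known. The use of convexity comes from [2] and [4]. Identity (6) below is in substance the one behind the error bound of [6]. Taking limits of consecutive iterates is Zangwill's device [10]. No result of these works is assumed.

Sections II and III describe the algorithm and its stationary points. Section IV proves the main theorem and treats nonconvex objectives. Section V concerns kurtosis, and Section VI concludes.

## II. ICA SETUP

We work in the setting of [4].

- The separator $\Theta$ belongs to the compact set $\mathcal U$ of $p\times p$ complex unitary matrices. The problem is
$$\text{maximize } \mathcal J(\Theta)\quad\text{subject to } \Theta\in\mathcal U. \tag{1}$$

- The real function $\mathcal J$ is continuously differentiable on a convex set containing $\mathcal U$. Its gradient is
$$\nabla\mathcal J=\tfrac12\left(\frac{\partial\mathcal J}{\partial\,\Re\Theta}+i\,\frac{\partial\mathcal J}{\partial\,\Im\Theta}\right).$$
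Unless stated otherwise, we keep the standing assumption of [4, Sec. III] that $\nabla\mathcal J$ is nonsingular on $\mathcal U$.

- We write $\langle A,B\rangle=\Re\operatorname{Tr}(A^HB)$. If $\mathcal J$ is convex, then
$$\mathcal J(Y)-\mathcal J(X)\ \ge\ 2\langle\nabla\mathcal J(X),Y-X\rangle, \tag{2}$$
because the right side is the slope at $t=0$ of the convex function $t\mapsto\mathcal J(X+t(Y-X))$.

- Symmetric orthogonalization is the map $\mathcal M(A)=(AA^H)^{-1/2}A$. The fixed point algorithm is
$$\Theta^{(k+1)}=\mathcal M\big(\nabla\mathcal J(\Theta^{(k)})\big),\qquad \Theta^{(0)}\in\mathcal U. \tag{3}$$

## III. STATIONARY POINTS OF THE SYMMETRIC ALGORITHM

For $X,Y\in\mathcal U$, we write
$$X\rightsquigarrow Y\quad\text{if}\quad Y^H\nabla\mathcal J(X)\ \text{is Hermitian positive semidefinite.} \tag{4}$$
Since the gradient is nonsingular, this matrix is then positive definite. The formula $\mathcal M(A)^HA=A^H(AA^H)^{-1/2}A$ shows that $\Theta^{(k)}\rightsquigarrow\Theta^{(k+1)}$ for every $k$.

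We call $X$ *stationary* if $X\rightsquigarrow X$, that is, if
$$\nabla\mathcal J(X)=XS\quad\text{for some positive definite } S. \tag{5}$$
These are the stationary points of [4, Th. 3], and they are exactly the fixed points of (3). Indeed, a fixed point satisfies $X\rightsquigarrow X$, and (5) gives $\mathcal M(XS)=(XS^{-1}X^H)XS=X$.

## IV. CONVERGENCE OF THE SYMMETRIC ALGORITHM

### A. Convex Objective Functions

**Theorem 1:** Let $\mathcal J$ be convex. Every sequence generated by (3) has the following properties.

- a) $\mathcal J(\Theta^{(k+1)})>\mathcal J(\Theta^{(k)})$, unless $\Theta^{(k+1)}=\Theta^{(k)}$ is stationary.
- b) The objective values converge to a number $\mathcal J_*$. Every limit point of the iterates lies in the set $\mathcal F$ of stationary points with value $\mathcal J_*$.
- c) Both $\operatorname{dist}(\Theta^{(k)},\mathcal F)$ and $\Theta^{(k+1)}-\Theta^{(k)}$ tend to zero. In particular, if $\mathcal F$ is finite, the iterates converge to one of its points.

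*Proof:* Let $X,Y\in\mathcal U$ and $D=Y-X$. Expanding $(Y-D)^H(Y-D)=I$ gives $Y^HD+D^HY=D^HD$. Multiplying by any Hermitian $S$ and taking traces, we get
$$2\langle YS,\,Y-X\rangle=\operatorname{Tr}(DSD^H). \tag{6}$$
If $X\rightsquigarrow Y$, then $\nabla\mathcal J(X)=YS$ with $S$ positive definite. So (2) and (6) give
$$\mathcal J(Y)-\mathcal J(X)\ \ge\ \operatorname{Tr}(DSD^H)\ >\ 0\qquad\text{unless } Y=X. \tag{7}$$
This proves a).

The values are nondecreasing and bounded, so they have a limit $\mathcal J_*$. Let $(X,Y)$ be any limit point of the pairs $(\Theta^{(k)},\Theta^{(k+1)})$. By continuity of $\nabla\mathcal J$ and $\mathcal J$, we have $X\rightsquigarrow Y$ and $\mathcal J(X)=\mathcal J(Y)=\mathcal J_*$. Then (7) forces $Y=X$, and hence $X\rightsquigarrow X$. Thus every limit point of the pairs has the form $(X,X)$ with $X\in\mathcal F$. Since $\mathcal U\times\mathcal U$ is compact, b) and c) follow. ∎

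*Remark 1:* The argument also covers singular gradients, as do [5] and [9]. Let the next iterate be any unitary polar factor of the gradient, so that (4) still holds. The trace in (7) is then nonnegative. It vanishes only if $DS=0$, in which case $\nabla\mathcal J(X)=YS=XS$. Hence the values are nondecreasing, and every limit point satisfies (5) with $S$ positive semidefinite.

Theorem 4 of [4] is worded as monotonic convergence to one of the stationary points, and the convergence proved there is that of the objective values. Theorem 1 contains this and also establishes stationarity in the limit. The wording could be read as claiming, in addition, that the matrices converge even when $\mathcal F$ is infinite. That claim holds for real analytic $\mathcal J$ [7, Th. 4.5], but it is false under the hypotheses of [4].

**Theorem 2:** For every $p\ge2$, there is a strongly convex $C^\infty$ function $\mathcal J$ on $\mathbb C^{p\times p}$, with nonsingular gradient on $\mathcal U$, for which some sequence generated by (3) does not converge.

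*Proof:* See the Appendix. ∎

### B. Nonconvex Objective Functions

Suppose that $\mathcal J$ is twice continuously differentiable on the compact convex set $\{\Theta:\Theta^H\Theta\preceq I\}$. Following [2] and [4], put
$$\mathcal P(\Theta)=\mathcal J(\Theta)+\gamma\,(\|\Theta\|_F^2-p).$$
This function equals $\mathcal J$ on $\mathcal U$, has gradient $\nabla\mathcal J(\Theta)+\gamma\Theta$, and is convex for large $\gamma$. Whenever it is convex, Theorem 1 or Remark 1 applies to it.

Fix $\Theta\in\mathcal U$, let $G=\nabla\mathcal J(\Theta)$, and let $Y_\gamma$ be the next iterate for $\mathcal P$. By (2), the objective increases by at least
$$\mathcal L(\gamma)=2\langle G+\gamma\Theta,\,Y_\gamma-\Theta\rangle .$$
The next result is [4, Th. 5], where it is proved by differentiating singular values.

**Theorem 3:** The function $\mathcal L$ is nonincreasing. Hence the bound is best for the smallest $\gamma$ that makes $\mathcal P$ convex.

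*Proof:* We have $G+\gamma\Theta=Y_\gamma S$ with $S\succeq0$. By (6), $Y_\gamma$ maximizes $\langle G+\gamma\Theta,Z\rangle$ over $Z\in\mathcal U$. Also, (6) with $S=I$ gives $2\langle\Theta,Z-\Theta\rangle=-\|Z-\Theta\|_F^2$. Therefore
$$\mathcal L(\gamma)=\max_{Z\in\mathcal U}\Big\{2\langle G,Z-\Theta\rangle-\gamma\|Z-\Theta\|_F^2\Big\},$$
which is a maximum of nonincreasing functions of $\gamma$. ∎

## V. THE SPECIAL CASE OF KURTOSIS

Let $\Psi\in\mathcal U$ be the overall map from sources to outputs. If the source kurtoses have equal nonzero magnitude, the kurtosis objective is a positive multiple of the convex function
$$\mathcal J(\Psi)=\sum_{n,m}|\Psi_{nm}|^4 .$$

Remark 1 is needed here, because the full rank property asserted in [4, App. II] fails for $p\ge6$. For a real unit vector $u$, the gradient at $I-2uu^T$ is twice the entrywise cube of that matrix. At $u=e_1$ the cube has determinant $-1$. When the first six entries of $u$ equal $1/\sqrt6$, the cube is $\frac1{27}(9I_6-\mathbf 1\mathbf 1^T)\oplus I_{p-6}$, which is positive definite. Since the sphere is connected, the determinant vanishes for some $u$.

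The classification of the Householder critical points in [4, Th. 6] also has a short proof. We keep the ascent direction used there and replace the Hessian analysis by one rotation.

**Theorem 4:** Let $\Psi=I-2vv^H$, where $v$ has $L$ nonzero entries, each of magnitude $1/\sqrt L$. Then $\Psi$ is a global maximum on $\mathcal U$ if $L\le2$, and a global minimum if $L=p=4$. In all other cases it is neither a local maximum nor a local minimum.

*Proof:* Conjugation by permutations and by diagonal unitary matrices preserves $\mathcal J$. We may therefore take the first $L$ entries of $v$ to be $1/\sqrt L$. For a real unit vector $u$ with $a_n=u_n^2$, summing over the entries gives
$$\mathcal J(I-2uu^T)=p-8+24\sum_n a_n^2-32\sum_n a_n^3+16\Big(\sum_n a_n^2\Big)^2. \tag{8}$$
Thus $\mathcal J(\Psi)=p-8(L-1)(L-2)/L^2$, which equals $p$ for $L\le2$ and $1$ for $L=p=4$. These are the extreme values, since each unit column contributes between $1/p$ and $1$. Now consider the remaining cases, where $L\ge3$.

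- *Ascent:* Changing $a_1,a_2$ to $1/L\pm\epsilon$, with $\epsilon\neq0$ small, increases (8) by $(48-128/L)\epsilon^2+64\epsilon^4>0$.
- *Descent:* Replace two columns $x,y$ of the real matrix $\Psi$ by $x\cos t+iy\sin t$ and $ix\sin t+y\cos t$. The matrix remains unitary, and $\mathcal J$ changes by
$$-\tfrac12\sin^2(2t)\sum_n(x_n^2-y_n^2)^2 .$$
The first row of $\Psi$ is $(1-\frac2L,-\frac2L,\dots,-\frac2L,0,\dots,0)$. Its entries all have the same magnitude only if $L=p=4$. So some pair of columns gives a strict decrease for all small $t\ne0$. ∎

## VI. CONCLUSION

This article revisited the convergence analysis of [4], with the following outcomes.

- Monotonic convergence for convex objectives follows from one expansion of the unitary constraint and one passage to the limit.
- The iterates approach the stationary set, but convergence to a single matrix requires a further hypothesis.
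- The best shift for nonconvex objectives follows from the same expansion.
- The Householder critical points of kurtosis can be classified without a Hessian.

## APPENDIX
## PROOF OF THEOREM 2

The example adapts the "Mexican hat" construction of [11]. Prescribing a spiral and then fitting a function to it is also the method of [12] and [13].

*The trajectory:* Parameterize the annulus $\frac12<\|y\|<\frac34$ in $\mathbb R^2$ by
$$y(s,\theta)=\Big(\frac12+\frac1s\Big)(\cos\theta,\sin\theta)^T,\qquad s>4 .$$
Let $c(s)=y(s,s)$ and $s^+=s+e^{-s}$. For $j=1,2$, put $\phi_j=\arcsin c_j$ and $h_j=\tan\phi_j$, and define
$$w_j(s)=\cos\phi_j(s)\,\big[h_j(s^+)-h_j(s)\big].$$
Then
$$e^{i\phi_j(s)}+iw_j(s)=\frac{\cos\phi_j(s)}{\cos\phi_j(s^+)}\,e^{i\phi_j(s^+)}, \tag{9}$$
and the ratio of cosines is positive. All derivatives of $c_j$ are bounded and $|c_j|<\frac34$, so $\cos\phi_j$ and $h_j$ have bounded derivatives of every order. The formula
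$$w_j(s)=e^{-s}\cos\phi_j(s)\int_0^1h_j'(s+te^{-s})\,dt$$
then shows that $w=(w_1,w_2)^T$ and each of its derivatives are $O(e^{-s})$.

*A function with gradient $w$ on the spiral:* Define $F$ on the annulus by
$$F(y(s,\theta))=-\int_s^\infty w(t)^Tc'(t)\,dt+\big[w(s)^T\partial_\theta y(s,s)\big]\sin(\theta-s).$$
At $c(s)$, the derivatives of $F$ along the independent vectors $c'(s)$ and $\partial_\theta y(s,s)$ equal the inner products of those vectors with $w(s)$. Hence the ordinary gradient of $F$ at $c(s)$ is $w(s)$.

Each Cartesian derivative of $s=1/(\|y\|-\frac12)$ grows at most polynomially in $s$, and those of $\theta$ are bounded. So $F$ and each of its Cartesian derivatives are $O(s^Ne^{-s})$, with $N$ depending on the order.

Choose a $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $s_0\ge6$, let $f=\chi(s-s_0)F$ on the annulus and $f=0$ elsewhere. The same estimates hold for $f$, uniformly in $s_0$. The function $f$ vanishes near the outer circle and tends to zero with all its derivatives at the inner circle, so it is $C^\infty$ on $\mathbb R^2$. Since $f=0$ for $s\le s_0-1$, we can fix $s_0$ so large that its gradient and Hessian have 2-norm at most $\frac12$ everywhere.

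*The objective:* Let
$$\mathcal J(\Theta)=\|\Theta\|_F^2+2f(\Im\Theta_{11},\Im\Theta_{22}).$$
Its real Hessian is at least $I$, so it is strongly convex. Its gradient is
$$\nabla\mathcal J(\Theta)=\Theta+i\operatorname{diag}(\partial_1f,\partial_2f,0,\dots,0).$$
This is nonsingular on $\mathcal U$, because the second term has 2-norm at most $\frac12$.

Let $\Theta(s)=\operatorname{diag}(e^{i\phi_1(s)},e^{i\phi_2(s)},1,\dots,1)$. For $s\ge s_0$, (9) shows that $\nabla\mathcal J(\Theta(s))$ equals $\Theta(s^+)$ times a positive diagonal matrix. Starting from $\Theta(s_0)$, algorithm (3) therefore produces $\Theta^{(k)}=\Theta(s_k)$, where $s_{k+1}=s_k+e^{-s_k}$.

The increasing sequence $s_k$ is unbounded, since otherwise its increments would be bounded away from zero. Its increments therefore tend to zero, and $s_k$ modulo $2\pi$ accumulates at every angle. Consequently $(\Im\Theta^{(k)}_{11},\Im\Theta^{(k)}_{22})^T=c(s_k)$ accumulates at every point of the circle of radius $\frac12$, and $\Theta^{(k)}$ does not converge. ∎

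## REFERENCES

Where an arXiv identifier is given, result numbers refer to that version.

[1] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Comput.*, vol. 9, no. 7, pp. 1483–1492, 1997.

[2] P. A. Regalia and E. Kofidis, "Monotonic convergence of fixed-point algorithms for ICA," *IEEE Trans. Neural Netw.*, vol. 14, no. 4, pp. 943–949, 2003.

[3] E. Oja and Z. Yuan, "The FastICA algorithm revisited: Convergence analysis," *IEEE Trans. Neural Netw.*, vol. 17, no. 6, pp. 1370–1381, 2006.

[4] A. T. Erdogan, "On the convergence of ICA algorithms with symmetric orthogonalization," *IEEE Trans. Signal Process.*, vol. 57, no. 6, 2009, doi:10.1109/TSP.2009.2015114.

[5] M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre, "Generalized power method for sparse principal component analysis," *J. Mach. Learn. Res.*, vol. 11, pp. 517–553, 2010, arXiv:0811.4724.

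[6] S. Hu and K. Ye, "Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations," arXiv:1912.04085.

[7] J. Li and S. Zhang, "Polar decomposition based algorithms on the product of Stiefel manifolds with applications in tensor approximation," arXiv:1912.10390.

[8] O. Shams Solari, "Polar ascent for sparse PCA on the Stiefel manifold: Exact models, finite identification and local rates," arXiv:2610.25721.

[9] R.-C. Li, "A theory of the NEPv approach for optimization on the Stiefel manifold," arXiv:2305.00091.

[10] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*. Englewood Cliffs, NJ: Prentice-Hall, 1969.

[11] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.

[12] F. Gruen, "Non-sufficiency of smoothness in the gradient conjecture," arXiv:2408.10582.

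[13] M. Tao, "Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods," arXiv:2608.20859.
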